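# Hardware-limited Task-based Quantizers for General Nonlinear Tasks: Sharp Distortion Factors and Minimax Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hardware-limited task-based quantizer passes its input through a linear analog combiner and $P$ scalar quantizers with $M$ levels each. For linear tasks, Bernardo, Zhu, Eldar and Evans expressed the mean squared error (MSE) through the eigenvalues of the task and the distortion factors of the quantizers. We remove the linear task assumption, keeping the combiner linear and allowing nonlinear digital recovery. For Gaussian measurements and every task with a square-integrable Jacobian, we prove an MSE bound of the same form. When $\sqrt P/(M\log P)\to\infty$, we determine the best worst-case distortion factor among combiners with uncorrelated outputs. It depends on the task through one number, its radial index, and equals the Lloyd–Max factor at index zero. For all $P$ and $M$, the worst-case factor is $M^{-2}+M^{-1}P^{-1/2}$ up to absolute constants. Over tasks of unrestricted dimension, no vector quantizer with the same number of bits improves this order. Up to constants that depend on the condition number, the upper bound extends to smooth strongly log-concave measurements.

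*Index Terms:* Quantization, analog-to-digital conversion, nonlinear tasks, Poincaré inequality.

## I. Introduction

Many acquisition systems digitize a signal only in order to compute something from it. Hardware-limited task-based quantization [2] takes advantage of this. An analog combiner reduces the measurement to a few streams, each stream enters a scalar analog-to-digital converter (ADC), and a digital stage estimates the task.

Bernardo, Zhu, Eldar and Evans [1] analyzed this architecture for undithered, non-uniform quantizers. Their main theorem assumes that the task is linear and that the ADC inputs are uncorrelated. For Gaussian measurements it gives the minimum quantizer-dependent MSE
$$\rho\sum_{i\le P}\lambda_i+\sum_{i>P}\lambda_i, \tag{1}$$
where $\lambda_i$ are the eigenvalues of the task and $\rho$ is the Lloyd–Max distortion factor. Related optimality results are known for Gaussian transform coding [3] and shallow autoencoders [4]. The conclusion of [1] asks whether the analysis extends to nonlinear tasks beyond quadratic ones, and to classification in particular.

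Earlier treatments of nonlinear tasks change the hardware, rely on training, or assume high resolution. Quadratic tasks are handled in [1], [5] by multiplying the measurements in the analog domain. Analog polynomials of unbounded degree can emulate vector quantization [6]. The mappings can also be learned from data [7]. Functional scalar quantization [8], [9] gives exact asymptotics for a fixed function as the resolution grows, with no combiner. Kipnis and Reeves [10] control Lipschitz estimators applied to the output of a random spherical vector code. Without quantization, the active subspace bound of Zahm, Constantine, Prieur and Marzouk [11] extends the second sum in (1) to nonlinear functions. To our knowledge, the first sum has had no such extension at finite resolution.

Here we provide that extension and find its best worst-case constant. The combiner projects onto the subspace of [11] and then rotates. Rotating before scalar quantization is a known way to reconstruct a vector robustly [12], [13]. We determine its effect on nonlinear functions of the vector, assuming only a square-integrable Jacobian. The measurements are Gaussian unless stated otherwise, and our contributions are as follows.

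- We show that (1) remains achievable with $\rho$ replaced by $(1+o(1))\rho_M(w)$, provided that $\sqrt P/(M\log P)\to\infty$. Here $w\in[0,1]$ is the radial index of the task, and $\rho_M(w)$ is the value of a scalar quantizer design problem. Among combiners with uncorrelated outputs, this factor is the best possible for every $w$.
- For all $P$ and $M$, we achieve the factor $O(M^{-2}+M^{-1}P^{-1/2})$ with an explicit quantizer. We construct tasks on which no encoder with $M^P$ outputs achieves a smaller order. Nonlinear analog processing therefore improves the worst-case factor by at most an absolute constant.
- We extend the second upper bound to smooth strongly log-concave measurements, and we derive error bounds for classification.

The optimality statements concern the worst case over a class of tasks. A particular task may admit a better design.

Section II describes the model and the tools. Section III states the main results, and Section IV gives examples. Section V contains the extensions, and Section VI concludes. The longer proofs are in the appendices.

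## II. Problem Formulation and Analysis Tools

### A. Problem Setup and Model Assumptions

The task vector $\mathbf s\in\mathbb R^K$ has finite second moments. Except in Section V-A, the measurement is $\mathbf x\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ in $\mathbb R^N$, with $\boldsymbol\Sigma\succ0$. Put $\mathbf u=\boldsymbol\Sigma^{-1/2}\mathbf x$ and $\tilde{\mathbf s}=\mathbb E\{\mathbf s|\mathbf x\}=F(\mathbf u)$. Every estimate $\hat{\mathbf s}$ computed from $\mathbf x$ satisfies
$$\mathbb E\|\mathbf s-\hat{\mathbf s}\|^2=\mathbb E\|\mathbf s-\tilde{\mathbf s}\|^2+\mathbb E\|\tilde{\mathbf s}-\hat{\mathbf s}\|^2 .$$
Only the last term depends on the system, and we call it the MSE.

The combiner is a matrix $\mathbf A\in\mathbb R^{P\times N}$ with $P\le N$. Each entry of $\mathbf{Ax}$ enters a scalar quantizer, which partitions $\mathbb R$ into at most $M$ intervals, where $M\ge2$. Thus our $M$ is the $\tilde M$ of [1]. The quantizers may differ from one another. Their outputs form the vector $\mathbf z$, and the digital mapping is the optimal one, $\hat{\mathbf s}=\mathbb E\{\tilde{\mathbf s}|\mathbf z\}$.

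**Restriction 1** ([1])**.** The ADC inputs are uncorrelated. We normalize them so that $\mathbf A\boldsymbol\Sigma\mathbf A^T=\mathbf I$.

We call a task *regular* if $F$ has a weak Jacobian $\mathbf J$ with $\mathbb E\|\mathbf J(\mathbf u)\|^2<\infty$. Matrix norms are Frobenius norms. Following [11], let
$$\mathbf H=\mathbb E\{\mathbf J^T\mathbf J\},$$
with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. Fix a matrix $\mathbf V\in\mathbb R^{N\times P}$ of orthonormal eigenvectors for the $P$ largest eigenvalues, and put
$$\mathbf y=\mathbf V^T\mathbf u,\qquad \Lambda=\sum_{i\le P}\lambda_i,\qquad \Lambda_{\rm tail}=\sum_{i>P}\lambda_i .$$
For a linear task $\tilde{\mathbf s}=\boldsymbol\Gamma\mathbf x$ we have $\mathbf J=\boldsymbol\Gamma\boldsymbol\Sigma^{1/2}$, so $\mathbf V$ and $\lambda_i$ are those of [1, Theorem 1].

That theorem is stated without a distributional assumption, but its optimality claim needs one (compare [14]). Let $\mathbf x$ be a pair of independent random signs rotated by $45^\circ$, and let $\boldsymbol\Gamma=\mathrm{diag}(2,1)$ and $P=M=2$. The design of [1] quantizes three-valued inputs and has positive MSE. Undoing the rotation also satisfies Restriction 1 and gives zero MSE.

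Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. The variable $g$ is standard normal, with density $\varphi$ and distribution function $\Phi$. Logarithms are natural.

### B. Analysis Techniques for Nonlinear Tasks

We use $P$ copies of one quantizer $Q$ and the combiner
$$\mathbf A=\mathbf O^T\mathbf V^T\boldsymbol\Sigma^{-1/2}, \tag{2}$$
where $\mathbf O$ is a $P\times P$ orthogonal matrix. This combiner satisfies Restriction 1. For a square-integrable function $G$ of $\mathbf u$, let
$$\mathcal D(G)=\mathbb E\|G-\mathbb E\{G|\mathbf z,\mathbf O\}\|^2,$$
where $\mathbf O$ is Haar distributed and independent of $\mathbf u$. Some fixed $\mathbf O$ has MSE at most $\mathcal D(F)$, so the final system is deterministic. The functional $\sqrt{\mathcal D}$ is a seminorm that vanishes on constants, and $\mathcal D(G)\le\mathbb E\|G\|^2$.

Let $\bar F(\mathbf y)=\mathbb E\{F|\mathbf y\}$. Orthogonality and the Gaussian Poincaré inequality in the discarded coordinates give, as in [11],
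$$\mathcal D(F)=\mathbb E\|F-\bar F\|^2+\mathcal D(\bar F)\le\Lambda_{\rm tail}+\mathcal D(\bar F). \tag{3}$$
The discarded coordinates are independent of $\mathbf y$, so the Jacobian of $\bar F$ is $\mathbb E\{\mathbf{JV}|\mathbf y\}$.

We also use three standard inequalities [15]. If $\mathbf u$ has density $e^{-W}$ with $W$ smooth and $\nabla^2W\succeq\mathbf I$, then
$$\mathrm{Var}(f)\le\mathbb E\|\nabla f\|^2,\qquad \mathrm{Ent}(f^2)\le2\,\mathbb E\|\nabla f\|^2,\qquad \Pr\{f>\mathbb Ef+a\}\le e^{-a^2/2}. \tag{4}$$
The last one holds for 1-Lipschitz $f$ and $a\ge0$. The next lemma lets us discard inputs of atypical amplitude.

**Lemma 1.** *Let $\mathbf u$ be as in (4). Let $d\ge0$ be 1-Lipschitz, with $\Pr\{d(\mathbf u)>a\}\le2e^{-a^2/2}$ for all $a\ge0$. For $L>0$, put $\zeta=\min\{1,(2-d/L)_+\}$. If $G$ has zero mean and $\mathcal E=\mathbb E\|\nabla G\|^2<\infty$, then*
$$\mathbb E\|(1-\zeta)G\|^2\le\frac{13\,\mathcal E}{L^2},\qquad \mathbb E\{\|G\|^2\|\nabla\zeta\|^2\}\le\frac{13\,\mathcal E}{L^4}.$$

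*Proof.* See Appendix A. ∎

## III. Main Results

The results involve one parameter of the task and two parameters of the quantizer.

**Definition 1.** The *radial energy* and the *radial index* of a regular task are
$$\Lambda_{\rm rad}=\mathbb E\frac{\|\mathbf{JVy}\|^2}{\|\mathbf y\|^2},\qquad w=\frac{(P\Lambda_{\rm rad}-\Lambda)_+}{(P-1)\Lambda}\in[0,1].$$
We set $w=0$ if the denominator vanishes.

The radial index measures the sensitivity of the task to the amplitude $\|\mathbf y\|$. A linear task has $\Lambda_{\rm rad}=\Lambda/P$, and hence $w=0$.

**Definition 2.** The *tangential* and *radial distortion factors* of a quantizer $Q$ are
$$\alpha(Q)=\mathbb E\,\mathrm{Var}(g\,|\,Q(g)),\qquad \beta(Q)=\tfrac14\,\mathbb E\,\mathrm{Var}(g^2\,|\,Q(g)).$$
For $w\in[0,1]$, let
$$\rho_M(w)=\min_Q\,\{(1-w)\alpha(Q)+w\beta(Q)\}, \tag{5}$$
where $Q$ has at most $M$ cells.

The minimum exists because $\alpha$ and $\beta$ are continuous functions of the thresholds on the compact set $[-\infty,\infty]^{M-1}$. The value $\rho_M(0)$ is the Lloyd–Max factor. We also write
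$$\delta=\Big(\frac{M\log P}{\sqrt P}\Big)^{1/2},\qquad \eta=\frac1{M^2}+\frac1{M\sqrt P}.$$

The first result applies to any quantizer, uniform or not.

**Proposition 1.** *There is an absolute constant $\delta_0>0$ such that the following holds when $P\ge2$ and $\delta\le\delta_0$. For Gaussian measurements, every regular task and every $Q$ with at most $M$ cells,*
$$\mathcal D(F)\le(1+C\delta)\big[\alpha(Q)(\Lambda-\Lambda_{\rm rad})+\beta(Q)\Lambda_{\rm rad}\big]+\Lambda_{\rm tail}.$$

*Proof.* See Appendix B. ∎

Optimizing the quantizer gives the extension of [1, Theorem 1].

**Theorem 1.** *Let the measurements be Gaussian and let $P\ge2$.*

*(a) Suppose that $\delta\le\delta_0$. For every regular task with radial index $w$, some combiner (2), followed by quantizers that attain (5), achieves*
$$\mathbb E\|\tilde{\mathbf s}-\hat{\mathbf s}\|^2\le(1+C\delta)\,\rho_M(w)\sum_{i\le P}\lambda_i+\sum_{i>P}\lambda_i. \tag{6}$$

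*(b) For every $w\in[0,1]$, and with no condition on $\delta$, there is a regular task with $N=P$, $\mathbf H=\mathbf I$ and radial index $w$ whose minimum MSE under Restriction 1 is exactly $\rho_M(w)\Lambda$. For every linear task, this minimum is $\rho_M(0)\Lambda+\Lambda_{\rm tail}$. Both minima are over all quantizers and digital mappings.*

*Proof.* See Appendix C. ∎

The error term in (6) does not depend on $N$, $K$ or the task. Fix any eigenvalues and consider all tasks of radial index zero that have them. Under Restriction 1, Theorem 1 says that the linear task is the hardest of these, up to the factor $1+C\delta$. Formula (1) is thus asymptotically the exact worst-case MSE of this nonlinear class.

The next theorem needs no relation between $P$ and $M$, and its converse places no constraint on the architecture. It uses the thresholds
$$\sigma\tan\Big(\frac{\pi k}{M}-\frac\pi2\Big),\quad k=1,\dots,M-1,\qquad \sigma=1+2\Big(\frac M{\sqrt P}\Big)^{1/2}. \tag{7}$$

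**Theorem 2.** *Let the measurements be Gaussian, and let $N\ge P\ge1$ and $M\ge2$.*

*(a) With the quantizer (7), every regular task satisfies $\mathcal D(F)\le C\eta\Lambda+\Lambda_{\rm tail}$.*

*(b) For some finite $K$, there is a regular task with $\Lambda>0$ and $\Lambda_{\rm tail}=0$ such that every estimate taking at most $M^P$ values has MSE at least $\eta\Lambda/300$.*

*Proof.* See Appendix D. ∎

Let $\gamma_{P,M}$ be the smallest $\gamma$ such that, for all $N$, $K$ and regular tasks, the infimum of the MSE under Restriction 1 is at most $\gamma\Lambda+\Lambda_{\rm tail}$. Let $\rho_M^*=\sup_w\rho_M(w)$.

**Corollary 1.** *For Gaussian measurements, $\eta/300\le\gamma_{P,M}\le C\eta$ for all $P$ and $M$. The same two bounds hold if $\gamma_{P,M}$ is defined with arbitrary vector quantizers of $M^P$ points. If $P\ge2$ and $\delta\le\delta_0$, then under Restriction 1*
$$\rho_M^*\le\gamma_{P,M}\le(1+C\delta)\rho_M^*.$$

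*Proof.* The first two statements follow from Theorem 2, and the last from Theorem 1. ∎

Letting $P\to\infty$ shows that $\rho_M^*\le C/M^2$. Hence $\gamma_{P,M}/\rho_M^*\to\infty$ when $P/M^2\to0$, and the condition on $P$ in Theorem 1(a) is necessary up to its logarithm. The $M^{-2}$ law of linear tasks holds uniformly over regular tasks precisely when $P$ is at least of order $M^2$.

The design in [1] is (2) with $\mathbf O=\mathbf I$. For linear tasks the choice of $\mathbf O$ does not affect the MSE, but for nonlinear tasks it does. Take the task of Theorem 2(b) for one ADC, as a function of $u_1$. Append the outputs $\epsilon_iu_i$ for $2\le i\le P$, with small distinct $\epsilon_i>0$, so that $\mathbf V$ consists of coordinate vectors. With $\mathbf O=\mathbf I$, only one ADC observes $u_1$, and the MSE is at least $c\Lambda/M$ for all quantizers. With a suitable rotation, it is at most $C\Lambda/M^2$ once $P\ge M^2$.

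## IV. Examples of Nonlinear Tasks

*Homogeneous tasks.* Let $P=N$, and let $F$ be regular with zero mean and $F(a\mathbf u)=aF(\mathbf u)$ for $a>0$. A zero-mean ReLU network without biases is an example. The norm and direction of $\mathbf u$ are independent, so (4) gives
$$\Lambda_{\rm rad}=\mathbb E\frac{\|F\|^2}{\|\mathbf u\|^2}=\frac{\mathbb E\|F\|^2}{P}\le\frac\Lambda P .$$
Thus $w=0$, and (6) holds with Lloyd–Max quantizers when $\delta\le\delta_0$.

*Covariance recovery.* For $F=\mathrm{vec}(\mathbf u\mathbf u^T)$ and $P=N\ge2$, we have $\Lambda=2N(N+1)$ and $\Lambda_{\rm rad}=4N$, so $w=1/(N+1)$. Our bounds apply with $N$ ADCs and no analog multipliers. The design in [1, Section V] needs $N(N+1)/2$ ADCs to make its truncation term vanish.

*One-bit ADCs.* For a single threshold $\tau$, put $q(\tau)=\varphi(\tau)^2/(\Phi(\tau)\Phi(-\tau))$. Then
$$\alpha=1-q(\tau),\qquad \beta=\tfrac12-\tfrac14\tau^2q(\tau).$$
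The sign quantizer is the unique minimizer of $\alpha$. It has $\alpha=1-2/\pi\approx0.363$ and $\beta=1/2>\alpha$. By continuity, $\rho_2(w)>\rho_2(0)$ for small $w>0$. At $\tau=0.62$, both factors are approximately $0.447$. Therefore
$$1-2/\pi<\rho_2^*<0.45 .$$
In particular, (1) with the Lloyd–Max factor is not achievable under Restriction 1 for all nonlinear tasks, however large $P$ is.

## V. Extension to Non-Gaussian Measurements and Classification

### A. Strongly Log-concave Measurements

Suppose that, for some $\boldsymbol\Sigma\succ0$, the vector $\mathbf u=\boldsymbol\Sigma^{-1/2}\mathbf x$ has zero mean and density $e^{-W}$, where $W$ is smooth and
$$\mathbf I\preceq\nabla^2W\preceq\kappa\mathbf I. \tag{8}$$
Define regularity, $\mathbf H$, $\mathbf V$ and $\mathcal D$ under this law. The matrix $\boldsymbol\Sigma$ need not be the covariance, so (2) need not satisfy Restriction 1.

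**Theorem 3.** *Under (8), for all $N\ge P\ge1$, $M\ge2$ and regular tasks, the quantizer (7) gives*
$$\mathcal D(F)\le C(\kappa\eta\Lambda+\Lambda_{\rm tail}).$$

*Proof.* See Appendix E. ∎

The Gaussian law satisfies (8). By Theorem 2(b), the dependence on $P$ and $M$ is therefore optimal for each fixed $\kappa$.

### B. Classification Tasks

We return to Gaussian measurements. In classification, $\mathbf s$ is the one-hot vector of the label and $\tilde{\mathbf s}$ is the vector of posterior probabilities.

**Corollary 2.** *With the quantizer (7) and a suitable combiner (2), the following hold.*

*(a) If the posterior is regular, the error probability exceeds the unquantized Bayes error by at most $(C\eta\Lambda+2\Lambda_{\rm tail})^{1/2}$.*

*(b) Let $P=N$ and $\mathbf V=\mathbf I$. Let $\mathbf u'$ be standard normal and jointly Gaussian with $\mathbf u$, with cross-covariance $e^{-\eta}\mathbf I$. Every square-integrable task, regular or not, has MSE at most $C\,\mathbb E\|F(\mathbf u)-F(\mathbf u')\|^2$. If the label is a function $k(\mathbf u)$, the error probability is at most $C\Pr\{k(\mathbf u)\ne k(\mathbf u')\}$.*

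*Proof.* (a) Let $i$ and $j$ index the largest entries of $\tilde{\mathbf s}$ and $\hat{\mathbf s}$, respectively. Then $\tilde s_i-\tilde s_j\le(\tilde s_i-\hat s_i)-(\tilde s_j-\hat s_j)\le\sqrt2\|\tilde{\mathbf s}-\hat{\mathbf s}\|$. Take expectations and apply Theorem 2(a).

(b) When $P=N$, the functional $\mathcal D$ does not depend on $\mathbf V$. Let $e_n$ be the energy of the Hermite component of $F$ of degree $n$. Its gradient energy is $ne_n$. Apply Theorem 2(a) to the part of $F$ of degree at most $1/\eta$, and $\mathcal D(G)\le\mathbb E\|G\|^2$ to the rest. This gives
$$\mathcal D(F)\le C\sum_n\min\{1,\eta n\}e_n\le C\sum_n(1-e^{-\eta n})e_n .$$
The last sum equals $\frac12\mathbb E\|F(\mathbf u)-F(\mathbf u')\|^2$. For a deterministic label, the error probability is $\mathbb E\{1-\max_j\hat s_j\}\le\mathbb E\{1-\|\hat{\mathbf s}\|^2\}$, and the right side is the MSE. ∎

## VI. Conclusion

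For Gaussian measurements, the eigenvalue formula of [1] extends to an upper bound for all tasks with a square-integrable Jacobian, with the analog stage kept linear. We found the sharp worst-case distortion factor under Restriction 1 when the number of ADCs is large. We also found its order for all $P$ and $M$, and vector quantization does not improve that order.

Two questions remain. We have not determined the sharp constant without Restriction 1. We have also used the conditional mean as the digital mapping, and have not studied the cost of approximating it.

## Appendix A: Proof of Lemma 1

The tail bound gives $\mathbb Ee^{d^2/4}\le1+\int_0^\infty ae^{-a^2/4}da=3$. Let $f$ be a component of $G$. The variational formula for entropy and (4) give
$$\mathbb E\{d^2f^2\}\le4\,\mathrm{Ent}(f^2)+4\,\mathbb E\{f^2\}\log\mathbb Ee^{d^2/4}\le(8+4\log3)\,\mathbb E\|\nabla f\|^2 .$$
Summing over components, $\mathbb E\{d^2\|G\|^2\}\le13\,\mathcal E$. Both $1-\zeta$ and $L\|\nabla\zeta\|$ are at most $\mathbf 1\{d\ge L\}\le d/L$ almost everywhere, which proves the lemma.

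## Appendix B: Proof of Proposition 1

Write $\alpha=\alpha(Q)$ and $\beta=\beta(Q)$. Both $g$ and $g^2$ have finite differential entropy, so the Shannon lower bound [16] gives
$$c/M^2\le\alpha,\beta\le1. \tag{9}$$
Choosing $\delta_0$ small makes $P$ larger than any prescribed constant. Since $M^2/P=\delta^4/\log^2P$, we also have
$$1/P\le\delta/M^2,\qquad (\log P)^2/P\le\delta. \tag{10}$$
For a function $G$ on $\mathbb R^P$, let $\partial_rG$ be its radial derivative and $\nabla_\perp G$ the tangential part of its gradient. Put
$$\mathcal B(G)=\alpha\,\mathbb E\|\nabla_\perp G\|^2+\beta\,\mathbb E\|\partial_rG\|^2 .$$
Jensen's inequality gives $\mathcal B(\bar F)\le\alpha(\Lambda-\Lambda_{\rm rad})+\beta\Lambda_{\rm rad}$. By (3), it suffices to prove that $\mathcal D(G)\le(1+C\delta)\mathcal B(G)$ for every regular function $G$ of $\mathbf y$. Both sides add over components, so we take $G$ scalar.

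**Step 1: two scalar weights.** Let $I(\xi)$ be the cell containing $\xi$, and define
$$m(\xi)=\mathbb E\{g^2\,|\,g\in I(\xi)\},\qquad \nu(\xi)=\tfrac12\mathbb E\{(\xi-g)^2\,|\,g\in I(\xi)\},$$
$$v(\xi)=\frac1{\varphi(\xi)}\int_\xi^\infty(\tau^2-m(\tau))\varphi(\tau)\,d\tau,\qquad \mu(\xi)=\tfrac12\xi v(\xi).$$
The integral over any whole cell is zero, so $v\varphi$ vanishes at all cell endpoints. We claim that
$$\mathbb E\nu(g)=\alpha,\quad \mathbb E\mu(g)=\beta,\quad \mathbb E|\mu(g)|\le14\beta,\quad \max\{\nu(\xi),|\mu(\xi)|\}\le2(1+\xi^2). \tag{11}$$

The first identity is immediate. Integration by parts gives $\mathbb E\mu(g)=\frac14\mathbb E\{g^2(g^2-m(g))\}=\beta$.

On a cell with left endpoint $a\ge0$, the Mills ratio bound gives $m\le\mathbb E\{g^2|g>a\}\le a^2+2$. Cells in the negative half-line are symmetric. On a cell with $0$ in its interior, $m\le1$. Hence $m(\xi)\le\xi^2+2$ everywhere, and $\nu(\xi)\le\xi^2+m(\xi)\le2(1+\xi^2)$. For $\xi>0$,
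$$|v(\xi)|\varphi(\xi)\le\int_\xi^\infty(\tau^2+2)\varphi(\tau)\,d\tau\le(\xi+3/\xi)\varphi(\xi).$$
So $|\mu(\xi)|\le(\xi^2+3)/2$, and the case $\xi<0$ follows by reflection.

It remains to bound the negative part $\mu_-$. On a cell contained in one half-line, $\tau^2-m$ increases with $|\tau|$ and has zero Gaussian integral, so $\mu\ge0$ there. Consider a cell with $0$ in its interior, if there is one, and let $m\le1$ be its value. On this cell, $\mu(\xi)<0$ forces $|\xi|<\sqrt m$ and $|v(\xi)|\varphi(\xi)\le\varphi(0)m^{3/2}$. Thus $\mathbb E\mu_-(g)\le\frac12\varphi(0)m^{5/2}$. The cell contains $(0,\sqrt m)$ or $(-\sqrt m,0)$, so
$$4\beta\ge\varphi(1)\int_0^{\sqrt m}(m-\tau^2)^2d\tau=\tfrac8{15}\varphi(1)m^{5/2}.$$
Therefore $\mathbb E\mu_-(g)\le\frac{15}4\sqrt e\,\beta<6.5\beta$, which completes the proof of (11).

**Step 2: a weighted inequality.** Let $\mathbf t\sim\mathcal N(\mathbf 0,\mathbf I_P)$ and $r=\|\mathbf t\|$, and define
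$$a(r)=\frac P{P-1}\mathbb E\{\nu(t_1)|r\},\qquad b(r)=\frac P{r^2}\mathbb E\{\mu(t_1)|r\}.$$
We show that, if $G$ is regular with compact support in $\mathbb R^P\setminus\{\mathbf 0\}$, then
$$\mathcal D(G)\le\mathbb E\big\{a(r)\|\nabla_\perp G(\mathbf t)\|^2+b(r)(\partial_rG(\mathbf t))^2\big\}. \tag{12}$$
The weights are locally bounded on $(0,\infty)$, so by mollification we may assume that $G$ is smooth.

Let $\mathbf t_*$ be a conditionally independent copy of $\mathbf t$ given its quantized coordinates. The pair $(\mathbf t,\mathbf t_*)$ is exchangeable. With $\mathbf O$ independent of the pair,
$$\mathcal D(G)=\tfrac12\mathbb E\big(G(\mathbf{Ot})-G(\mathbf O\mathbf t_*)\big)^2 .$$
Write $\mathbf t=r\boldsymbol\theta$ and $\mathbf t_*=r_*\boldsymbol\theta_*$. Expand $G(r\boldsymbol\theta)=\sum_jf_j(r)Y_j(\boldsymbol\theta)$, where the spherical harmonics $Y_j$ have degrees $\ell_j$ and are orthonormal for the uniform probability measure. Let $Z_\ell$ be the Gegenbauer polynomial for dimension $P$, normalized by $Z_\ell(1)=1$. We use the following standard facts [17]:

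- $\mathbb E\{Y_j(\mathbf O\boldsymbol\theta)Y_k(\mathbf O\boldsymbol\theta_*)\}=\mathbf 1\{j=k\}\,Z_{\ell_j}(\boldsymbol\theta^T\boldsymbol\theta_*)$ for fixed $\boldsymbol\theta$ and $\boldsymbol\theta_*$.
- On $[-1,1]$, $|Z_\ell|\le1$ and $|Z_\ell'|\le\ell(\ell+P-2)/(P-1)$.
- At radius $r$, the spherical means of $\|\nabla_\perp G\|^2$ and $(\partial_rG)^2$ are $\sum_j\ell_j(\ell_j+P-2)f_j(r)^2/r^2$ and $\sum_jf_j'(r)^2$.

The first fact gives
$$\mathcal D(G)=\sum_j\Big[\mathbb E\big\{f_j(r)f_j(r_*)(1-Z_{\ell_j}(\boldsymbol\theta^T\boldsymbol\theta_*))\big\}+\tfrac12\mathbb E\big(f_j(r)-f_j(r_*)\big)^2\Big]. \tag{13}$$
Fix $j$ and drop the index. We have
$$f(r)f(r_*)\le\frac{rr_*}2\Big(\frac{f(r)^2}{r^2}+\frac{f(r_*)^2}{r_*^2}\Big),\qquad rr_*(1-\boldsymbol\theta^T\boldsymbol\theta_*)\le\tfrac12\|\mathbf t-\mathbf t_*\|^2,$$
and $\mathbb E\{\frac12\|\mathbf t-\mathbf t_*\|^2|\mathbf t\}=\sum_p\nu(t_p)$. By the second fact and exchangeability, the first term in (13) is at most $\ell(\ell+P-2)\,\mathbb E\{a(r)f(r)^2/r^2\}$.

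For the second term we adapt the argument behind the variance bounds of Chernoff and Cacoullos [18], [19]. Put $S=r^2$, $S_*=r_*^2$, $h(S)=f(\sqrt S)$ and $\Psi(S)=\int_0^S(h')^2$. By Cauchy–Schwarz,
$$(h(S)-h(S_*))^2\le(S-S_*)(\Psi(S)-\Psi(S_*)).$$
By exchangeability, the second term is therefore at most
$$\mathbb E\{(S-S_*)\Psi(S)\}=\sum_p\mathbb E\{(t_p^2-m(t_p))\Psi(S)\}=\sum_p\mathbb E\{2t_pv(t_p)h'(S)^2\}=\mathbb E\{b(r)f'(r)^2\}.$$
The middle equality is integration by parts in $t_p$, and the last uses $h'(S)=f'(r)/(2r)$. Summing over $j$ and using the third fact proves (12).

**Step 3: the weights at typical radii.** Let $L=M/\delta$ and suppose that $|r-\sqrt P|\le2L$. Then $|r/\sqrt P-1|\le2\delta/\log P$. Given $r$, the coordinate $t_1$ has density
$$p_r(\xi)=\frac{c_P}r\Big(1-\frac{\xi^2}{r^2}\Big)_+^{(P-3)/2},\qquad c_P=\sqrt{\frac P{2\pi}}\,\big(1+O(1/P)\big).$$
For $\xi^2\le8\log P$, expanding the logarithm and using (10) gives
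$$\Big|\log\frac{p_r(\xi)}{\varphi(\xi)}\Big|\le C\Big(\frac{\delta(1+\xi^2)}{\log P}+\frac{1+\xi^4}P\Big)\le C\delta .$$
For all $\xi$, both densities are at most $Ce^{-\xi^2/4}$. The region $\xi^2>8\log P$ thus contributes at most $C/P$ to the integral of $1+\xi^2$ under either density. By (11),
$$\mathbb E\{\nu(t_1)|r\}\le(1+C\delta)\alpha+C/P,\qquad \mathbb E\{\mu(t_1)|r\}\le(1+C\delta)\beta+C/P .$$
With (9) and (10), this gives $a(r)\le(1+C\delta)\alpha$ and $b(r)\le(1+C\delta)\beta$. Hence
$$\mathcal D(G)\le(1+C\delta)\mathcal B(G)\quad\text{if $G$ vanishes for }|r-\sqrt P|>2L. \tag{14}$$

**Step 4: removing the support condition.** Subtract the mean of $G$, and let $\mathcal E=\mathbb E\|\nabla G\|^2$ and $d=|r-\sqrt P|$. The Chernoff bound for either tail of $r$ at the point $\tau\sqrt P$ is $\exp(-\frac P2(\tau^2-1-2\log\tau))$. Since $\tau^2-1-2\log\tau\ge(\tau-1)^2$, Lemma 1 applies to $d$. Together with the product rule, it gives
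$$\sqrt{\mathcal B(\zeta G)}\le\sqrt{\mathcal B(G)}+\sqrt{13\,\mathcal E}/L^2 .$$
Apply (14) to $\zeta G$ and Lemma 1 to $(1-\zeta)G$. As $L\ge1$,
$$\sqrt{\mathcal D(G)}\le(1+C\delta)\sqrt{\mathcal B(G)}+C\sqrt{\mathcal E}/L .$$
By (9), $\sqrt{\mathcal E}/L=\delta\sqrt{\mathcal E}/M\le C\delta\sqrt{\mathcal B(G)}$. Squaring completes the proof.

## Appendix C: Proof of Theorem 1

(a) Definition 1 gives $w\Lambda\le\Lambda_{\rm rad}\le(w+1/P)\Lambda$. For a quantizer that attains (5),
$$\alpha(\Lambda-\Lambda_{\rm rad})+\beta\Lambda_{\rm rad}\le(\rho_M(w)+\beta/P)\Lambda .$$
By (9) and (10), $\beta/P\le\delta/M^2\le C\delta\rho_M(w)$. Proposition 1 now bounds $\mathcal D(F)$ by the right side of (6), and some fixed $\mathbf O$ does at least as well as the average.

(b) Let $N=P$ and
$$F(\mathbf u)=\big(\sqrt{1-w}\,\mathbf u,\ \tfrac12\sqrt w\,\|\mathbf u\|^2\big).$$
Then $\mathbf J^T\mathbf J=(1-w)\mathbf I+w\mathbf u\mathbf u^T$. So $\mathbf H=\mathbf I$, $\Lambda=P$ and $\Lambda_{\rm rad}=1-w+wP$, and the radial index is $w$.

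Under Restriction 1, $\mathbf t=\mathbf{Ax}$ is an orthogonal transform of $\mathbf u$, and its coordinates remain independent given $\mathbf z$. With quantizers $Q_1,\dots,Q_P$, the conditional mean therefore has MSE
$$\sum_{p=1}^P\big[(1-w)\alpha(Q_p)+w\beta(Q_p)\big].$$
The minimum of this expression is $P\rho_M(w)$.

The linear case is the Gaussian case of [1, Theorem 1], and we include the short argument. Let $\mathbf a_p^T$ be the orthonormal rows of $\mathbf A\boldsymbol\Sigma^{1/2}$. Then $\mathbb E\{\mathbf u|\mathbf z\}=\sum_p\mathbf a_p\mathbb E\{t_p|z_p\}$, so the MSE is
$$\mathrm{Tr}\,\mathbf H-\sum_p(1-\alpha(Q_p))\,\mathbf a_p^T\mathbf H\mathbf a_p .$$
Ky Fan's inequality gives $\sum_p\mathbf a_p^T\mathbf H\mathbf a_p\le\Lambda$. The MSE is thus at least $\rho_M(0)\Lambda+\Lambda_{\rm tail}$, with equality for (2) and Lloyd–Max quantizers.

## Appendix D: Proof of Theorem 2

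(a) The proof of Theorem 3 in Appendix E does not use Theorem 2. Apply Theorem 3 to $\bar F$, with $N=P$ and $\kappa=1$. This gives $\mathcal D(\bar F)\le C\eta\,\mathbb E\|\nabla\bar F\|^2\le C\eta\Lambda$, and (3) proves the claim.

(b) Let $\mathbf y$ denote the first $P$ coordinates of $\mathbf u$. We first construct a task with values in the sequence space $\ell^2$. Put
$$\tau^2=\max\{1,M/\sqrt P\},\qquad \varepsilon=\frac{\tau\sqrt P}{4M}.$$
Let $f>0$ be such that $f^2$ is the density of $\mathcal N(\mathbf 0,\tau^2\mathbf I)$ with respect to $\mathcal N(\mathbf 0,\mathbf I)$. Let $\boldsymbol\psi$ be the feature map of the Gaussian kernel, with components
$$\psi_{\mathbf n}(\mathbf y)=e^{-\|\mathbf y\|^2/(2\varepsilon^2)}\prod_{p=1}^P\frac{(y_p/\varepsilon)^{n_p}}{\sqrt{n_p!}},\qquad \mathbf n\in\{0,1,\dots\}^P .$$
Then $\langle\boldsymbol\psi(\mathbf y),\boldsymbol\psi(\mathbf y')\rangle=e^{-\|\mathbf y-\mathbf y'\|^2/(2\varepsilon^2)}$. In particular, $\|\boldsymbol\psi\|=1$, $\langle\boldsymbol\psi,\partial_p\boldsymbol\psi\rangle=0$ and $\|\partial_p\boldsymbol\psi\|^2=\varepsilon^{-2}$.

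Let $F=f\boldsymbol\psi$, so that $\mathbb E\|F\|^2=1$. Since $\nabla\log f=\frac12(1-\tau^{-2})\mathbf y$,
$$\mathbb E\|\nabla F\|^2=\frac P4\Big(\tau-\frac1\tau\Big)^2+\frac{16M^2}{\tau^2}\le\frac{65}4\min\{M^2,M\sqrt P\}\le\frac{65}{2\eta}. \tag{15}$$

Take any codebook $\{\mathbf c_j\}\subset\ell^2$ with at most $M^P$ points. Choose unit vectors $\mathbf e_j$ with $\mathbf c_j\in\mathbb R\mathbf e_j$, and let
$$B_j=\{\mathbf y:\langle\boldsymbol\psi(\mathbf y),\mathbf e_j\rangle^2>3/4\}.$$
For $\mathbf y,\mathbf y'\in B_j$, the lines through $\boldsymbol\psi(\mathbf y)$ and $\boldsymbol\psi(\mathbf y')$ each make an angle below $30^\circ$ with $\mathbb R\mathbf e_j$. Their angle with each other is below $60^\circ$, so the kernel exceeds $1/2$ and $\|\mathbf y-\mathbf y'\|<1.2\,\varepsilon$.

The unit ball has volume at most $(2\pi e/P)^{P/2}$. Under $\mathcal N(\mathbf 0,\tau^2\mathbf I)$, each $B_j$ therefore has probability at most
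$$\Big(\frac{1.2\sqrt e\,\varepsilon}{\tau\sqrt P}\Big)^P\le(2M)^{-P},$$
and their union has probability at most $1/2$. Outside the union, $\|F-\mathbf c_j\|^2\ge f^2/4$ for every $j$. Hence
$$\mathbb E\min_j\|F-\mathbf c_j\|^2\ge1/8 .$$

Now keep finitely many components of $F$, enough that the discarded part has $L^2$ norm at most $8^{-1/2}-1/3$. By the triangle inequality, every codebook with at most $M^P$ points has MSE at least $1/9$ on the truncated task. This task is regular and nonconstant. It depends on $P$ coordinates only, so $\Lambda_{\rm tail}=0$. By (15), $\eta\Lambda/300\le65/600<1/9$, which proves the claim.

## Appendix E: Proof of Theorem 3

**Step 1: a Poincaré inequality on boxes.** Let $B=\prod_iI_i$ be a box in any orthonormal coordinates, with side lengths $\Delta_i\in(0,\infty]$. We claim that every regular scalar function $f$ satisfies
$$\mathrm{Var}(f|B)\le\sum_ic_i\,\mathbb E\{(\partial_if)^2|B\},\qquad c_i=\min\{1,18\kappa\Delta_i^2\}. \tag{16}$$
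We use the classical duality argument based on Bochner's formula [15].

Choose smooth convex functions $U_i\ge0$ that vanish exactly on the closure of $I_i$. If $\Delta_i<\infty$, require also that $U_i''\ge1$ outside the concentric interval $\tilde I_i$ of length $3\Delta_i$. Let $U=W+n\sum_iU_i(u_i)$, and let $\mathbb E_n$ denote expectation under the density proportional to $e^{-U}$. Let $\mathcal L=\sum_i\partial_i^2-\nabla U\cdot\nabla$. For $q\in C_c^\infty$ and $h_i=\partial_iq$, Bochner's formula gives
$$\mathbb E_n(\mathcal Lq)^2=\mathbb E_n\{\|\nabla^2q\|^2+\nabla q^T\nabla^2U\,\nabla q\}\ge\sum_i(T_i+\mathbb E_nh_i^2),$$
where $T_i=\mathbb E_n\{(\partial_ih_i)^2+nU_i''h_i^2\}\ge0$.

Suppose that $\Delta_i<\infty$. On a line parallel to the $i$-th axis, put $k=h_ie^{-U/2}$. Integration by parts and $U''\le\kappa+nU_i''$ give
$$\int\big((h_i')^2+nU_i''h_i^2\big)e^{-U}=\int\Big[(k')^2+\Big(\frac{(U')^2}4-\frac{U''}2+nU_i''\Big)k^2\Big]\ge\int\Big[(k')^2+\frac{nU_i''-\kappa}2k^2\Big].$$
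By Cauchy–Schwarz, $k(\xi)^2\le2k(\xi+3\Delta_i)^2+6\Delta_i\int(k')^2$. Integrating over $\xi\in\tilde I_i$ yields
$$\int k^2\le3\int_{\mathbb R\setminus\tilde I_i}k^2+18\Delta_i^2\int(k')^2 .$$
For $n\ge1/(3\Delta_i^2)$, the last two displays give $T_i\ge\big(\frac1{18\Delta_i^2}-\frac\kappa2\big)\mathbb E_nh_i^2$. Since $T_i\ge T_i/\kappa\ge0$, we get $T_i+\mathbb E_nh_i^2\ge\mathbb E_nh_i^2/c_i$. This also holds when $\Delta_i=\infty$. Consequently, for large $n$,
$$\big(\mathbb E_n\{f\mathcal Lq\}\big)^2=\big(\mathbb E_n\{\nabla f\cdot\nabla q\}\big)^2\le\Big(\sum_ic_i\,\mathbb E_n(\partial_if)^2\Big)\,\mathbb E_n(\mathcal Lq)^2 .$$
The operator $\mathcal L$ is essentially self-adjoint on $C_c^\infty$, and the kernel of its closure consists of the constants [15, Section 3.2]. The functions $\mathcal Lq$ are therefore dense among the zero-mean functions in $L^2(e^{-U})$. It follows that the variance of $f$ under $\mathbb E_n$ is at most $\sum_ic_i\mathbb E_n(\partial_if)^2$. Letting $n\to\infty$ proves (16) by dominated convergence.

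**Step 2: cell lengths.** For the quantizer (7), let $\omega(\xi)$ be the minimum of $1$ and the length of the cell containing $\xi$. Then
$$\omega(\xi)\le\frac{4\pi\sigma}M\Big(1+\frac{\xi^2}{\sigma^2}\Big). \tag{17}$$
To see this, write $\xi=\sigma\tan\vartheta$ with $|\vartheta|<\pi/2$. Each cell has length $\pi/M$ in the variable $\vartheta$. If $\cos\vartheta\ge2\pi/M$, the cosine is at least $\frac12\cos\vartheta$ throughout the cell, and (17) follows. Otherwise the right side of (17) exceeds $1$.

**Step 3: averaging over the rotation.** Let $\mathbf o_p$ be the columns of $\mathbf O$, and let $\mathbf V_\perp$ contain the remaining eigenvectors of $\mathbf H$. In the basis $[\mathbf{VO},\mathbf V_\perp]$, each value of $\mathbf z$ specifies a box whose last $N-P$ sides are $\mathbb R$. For regular $G$ with Jacobian $\mathbf J_G$, inequality (16) gives
$$\mathcal D(G)\le18\kappa\sum_{p=1}^P\mathbb E\{\omega(\mathbf o_p^T\mathbf y)^2\|\mathbf J_G\mathbf V\mathbf o_p\|^2\}+\mathbb E\|\mathbf J_G\mathbf V_\perp\|^2 .$$
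A uniform unit vector $\mathbf o$ satisfies $\mathbb E(\mathbf o^T\mathbf a)^{2k}\le(2k-1)!!\,(\|\mathbf a\|^2/P)^k$ for every fixed $\mathbf a$. For fixed $\mathbf y$ with $\|\mathbf y\|\le\sigma\sqrt P$, (17) thus gives $\mathbb E\,\omega(\mathbf o^T\mathbf y)^4\le C(\sigma/M)^4$. By Cauchy–Schwarz,
$$P\,\mathbb E\{\omega(\mathbf o^T\mathbf y)^2(\mathbf o^T\mathbf a)^2\}\le C(\sigma/M)^2\|\mathbf a\|^2 .$$
Apply this to each row of $\mathbf J_G\mathbf V$, and note that $(\sigma/M)^2\le8\eta$. If $G$ vanishes for $\|\mathbf y\|>\sigma\sqrt P$, we obtain
$$\mathcal D(G)\le C\kappa\eta\,\mathbb E\|\mathbf J_G\mathbf V\|^2+\mathbb E\|\mathbf J_G\mathbf V_\perp\|^2 . \tag{18}$$

**Step 4: large amplitudes.** Subtract the mean of $F$. Let $L=(M\sqrt P)^{1/2}$ and $d=(\|\mathbf y\|-\sqrt P)_+$, so that $\sqrt P+2L=\sigma\sqrt P$ and $L^{-2}\le\eta\le1$. The first inequality in (4) gives $\mathbb E\|\mathbf y\|\le\sqrt P$, and the third then shows that Lemma 1 applies to $d$.

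The function $G=\zeta F$ vanishes for $\|\mathbf y\|>\sigma\sqrt P$. Lemma 1 gives $\mathbb E\|\mathbf J_G\mathbf V\|^2\le C(\Lambda+\Lambda_{\rm tail})$. Since $\zeta$ depends only on $\mathbf y$, we also have $\mathbb E\|\mathbf J_G\mathbf V_\perp\|^2\le\Lambda_{\rm tail}$. By (18) and Lemma 1,
$$\mathcal D(F)\le2\mathcal D(\zeta F)+2\,\mathbb E\|(1-\zeta)F\|^2\le C\kappa\eta(\Lambda+\Lambda_{\rm tail})+2\Lambda_{\rm tail}.$$
This proves the theorem when $\kappa\eta\le1$. When $\kappa\eta>1$, the theorem follows from $\mathcal D(F)\le\Lambda+\Lambda_{\rm tail}$, which is a consequence of (4).
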